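# Continuation in the Shift: A Fast Solver for Indefinite Navier–Stokes Jacobians at Bounded Mesh Reynolds Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-Hermitian saddle-point matrices on a grid with $l^d$ sites, $d=2,3$, whose $(1,1)$-block is indefinite but becomes coercive after a shift made of $s$ localized terms of bounded rank. Under ellipticity and inf-sup conditions, continuation in the shift parameter shows that well-separated blocks of the regularized inverse have numerical rank at most $l^{(d-1)/2}+(ls)^{(d-1)/(d+1)}$, up to logarithms. Both terms are needed in this class. The bound yields a deterministic multilevel solver, which we apply to finite element Newton linearizations of the steady Navier–Stokes equations with $N$ unknowns, on quasi-uniform meshes at bounded mesh Reynolds number. For planar base flows of bounded variation, $N\,\mathrm{polylog}(N/\varepsilon)$ exact arithmetic operations give a residual at most $\varepsilon$ times the norm of a solution, uniformly in the Reynolds number. With fast matrix multiplication, the same holds for planar flows of bounded energy dissipation and for three-dimensional flows with gradient bounded in $L^{3/2}$. The flow may be unstable and the Jacobian singular.

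**AMS subject classifications:** 65F08, 65F10, 65F55, 65N22

**Key words:** Saddle-point problems, indefinite $(1,1)$-block, shift-splitting, Newton linearization, numerical rank, preconditioner.

## 1. Introduction

We are concerned with the sparse saddle-point system

$$\mathcal Ax:=\begin{pmatrix}A&B\\-B^*&0\end{pmatrix}\begin{pmatrix}u\\v\end{pmatrix}=b,\tag{1.1}$$

where $A\in\mathbb C^{n\times n}$ is non-Hermitian, $B\in\mathbb C^{n\times m}$ and $N=n+m$. The Hermitian part $H=\frac12(A+A^*)$ is allowed to be indefinite. Incompressible flow is a main source of such systems; see [5].

For positive definite $H$, Dou, Yang and Wu [13] combined the Uzawa method with the shift-splitting of [3]. Their UPSS method is

$$\begin{cases}u_{k+1}=u_k+2(\alpha P+A)^{-1}(f-Au_k-Bv_k),\\ v_{k+1}=v_k+\tau\widehat S^{-1}(B^*u_{k+1}-g),\end{cases}\tag{1.2}$$

where $b=(f;-g)$ and $P,\widehat S$ are Hermitian positive definite. Its convergence condition does not involve the skew-Hermitian part of $A$. One would like the total cost to be equally insensitive to convection, and one would like this for Newton's method. The $(1,1)$-block then discretizes

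$$u\mapsto-\nu\Delta u+(w\cdot\nabla)u+(u\cdot\nabla)w+\lambda u.\tag{1.3}$$

Here $w$ is the base flow, scaled so that $|w|\le1$, and $1/\nu$ is the Reynolds number. The number $\lambda\in\mathbb C$ is zero in Newton's method and is the spectral parameter in stability analysis.

The term $(u\cdot\nabla)w$ destroys positive definiteness. Even for smooth $w$, the matrix $H$ typically has of order $\nu^{-d/2}$ negative eigenvalues. This is $\sqrt N$ when the mesh Reynolds number $h/\nu$ is of order one. A shift $\alpha P+A$ restores definiteness, but (1.2) need no longer converge. Removing the shift by the Woodbury formula takes one shifted solve for each unit of its rank.

Earlier work does not close this gap. Augmented Lagrangian preconditioners perform well on (1.3), but their analysis [6] uses coercivity, and Farrell, Mitchell and Wechsung [15, Section 3] note that it does not cover the Newton linearization. The nearly linear solver of [10] concerns directed graph Laplacians. Low-rank approximations of Green's functions go back to [4]. Their extension to indefinite problems [18] has ranks depending on the Péclet or wave number, while the Péclet-robust result [22] concerns a coercive scalar equation with nonvanishing wind. The general benchmark is nested dissection [17]. It costs $O(N^{\omega(d-1)/d})$ if matrices of order $k$ are multiplied in $O(k^\omega)$ operations. For $d=2,3$ the exponents are $3/2$ and $2$ with classical multiplication, and about $1.19$ and $1.58$ with the value $\omega=2.376$ of [12].

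In this work the shift is used only in the proof. We estimate determinants associated with $\alpha P+A$ for $2\le\alpha\le3$, where this block is coercive. After clearing denominators they are polynomials in $\alpha$ of low degree, so the estimates can be continued to $\alpha=0$. For grid problems satisfying Assumptions 2.1 and 4.1, this gives a rank bound that is sharp up to logarithms, and a solver with setup cost

$$\widetilde O\big(l^d+(ls)^{\omega(d-1)/(d+1)}\big).$$

Here $l^d$ is the number of grid sites, $s$ is the number of terms in $P$, and $\widetilde O$ hides a fixed power of $\log(l/\varepsilon)$.

For (1.3), take finite elements satisfying the inf-sup condition (5.1) on a quasi-uniform mesh, and let $h/\nu$ and $|\lambda|$ be bounded. We obtain the following setup costs in exact arithmetic.

| Dimension | Bounded quantity | $\omega=3$ | $\omega=2.376$ |
|---|---|---|---|
| $d=2$ | $\Vert\nabla w\Vert_{L^1}$ | $\widetilde O(N)$ | $\widetilde O(N)$ |
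| $d=2$ | $\nu\Vert\nabla w\Vert_{L^2}^2$ | $\widetilde O(N^{5/4})$ | $\widetilde O(N)$ |
| $d=3$ | $\Vert\nabla w\Vert_{L^{3/2}}$ | $\widetilde O(N^{5/4})$ | $\widetilde O(N)$ |

In every case, storage and each solve cost $\widetilde O(N)$. If the scaled system has a solution $x_*$, the computed residual is at most $\varepsilon\|x_*\|$. No stability or conditioning assumption is needed.

Several tools are borrowed. Counting solutions by the growth of Gram determinants comes from Colding and Minicozzi [11] and Li [16]. Determinants of finite-rank modifications are familiar from resonance theory [14]. Spaces of local solutions appear in [2], and nested compression of well-separated interactions in [19]. The construction of $P$ for (1.3) follows the partition method of Birman and Solomyak [8], and Ruelle [21] used such eigenvalue counts for fluid flows.

Section 2 describes the method, and Section 3 proves its convergence. Section 4 establishes the rank and cost bounds. Section 5 treats the Navier–Stokes equations and the sharpness of the rank bound, and Section 6 concludes.

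## 2. The Multilevel Iteration Method

Let $d\in\{2,3\}$ and $l=2^J\ge2$, and fix a positive integer $K$. The letters $c,C$ denote positive constants depending only on $K$. Unmarked norms are Euclidean, and singular values $\sigma_k$ are in decreasing order. We count exact arithmetic operations, square roots and comparisons. We fix $\omega\in(2,3]$ such that matrices of order $k$ can be multiplied in $O(k^\omega)$ operations.

Every row and column index is attached to a site of $\{0,\dots,l-1\}^d$. For the given blocks, at most $K$ rows and $K$ columns are attached to each site. A matrix is *local* if its nonzero entries join sites at distance at most one in the maximum norm.

For $Z\subset\mathbb Z^d$, let $Z[t]$ be the set of points within distance $t$ of $Z$, and let $\chi_Z$ be the coordinate projector onto the indices attached to $Z$. A *box of level $j$* is a dyadic subcube of the grid with side $2^j$. For a box $Q$ of side $r\ge2$, put $Q^+=Q[r/2]$.

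**Assumption 2.1.** The matrices $A$ and $B$ are local, and $\|\mathcal A\|\le1/2$.

To avoid any assumption on $\mathcal A^{-1}$, we take $0<\varepsilon\le1/2$ and work with the local matrix

$$\mathcal M=\begin{pmatrix}\mathcal A&\varepsilon I\\-\varepsilon I&\mathcal A^*\end{pmatrix}.\tag{2.1}$$

For every square matrix $E$, cancellation of the cross terms gives

$$\|Ex+\varepsilon y\|^2+\|E^*y-\varepsilon x\|^2=\|Ex\|^2+\|E^*y\|^2+\varepsilon^2(\|x\|^2+\|y\|^2).\tag{2.2}$$

Hence $\|\mathcal M\|\le1$ and $\|\mathcal M^{-1}\|\le1/\varepsilon$. The leading $N\times N$ block of $\mathcal M^{-1}$ is $(\mathcal A^*\mathcal A+\varepsilon^2I)^{-1}\mathcal A^*$. The parameters of the method are

$$\kappa=l/\varepsilon,\qquad\delta=\varepsilon^2(10\kappa N)^{-J},\qquad\theta=2\kappa\delta.\tag{2.3}$$

By *threshold elimination* of a Hermitian positive semidefinite matrix $F$ we mean the following procedure. Visit the indices in order. If the diagonal entry of the current Schur complement exceeds $4\theta^2$, accept the index and eliminate it. Otherwise skip it. Elimination never increases a diagonal entry, so the accepted set $\mathcal I$ satisfies

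$$\det F_{\mathcal{II}}\ge(2\theta)^{2|\mathcal I|},\qquad R:=F-F_{\cdot\mathcal I}F_{\mathcal{II}}^{-1}F_{\mathcal I\cdot}\succeq0,\qquad R_{ii}\le4\theta^2.\tag{2.4}$$

**Method 2.1 (The Multilevel Method).**

*Setup.* Let $\Pi_0=I$, and let $V_Q=\operatorname{range}\chi_Q$ for boxes of level $0$. For $j=1,\dots,J$ and each box $Q$ of level $j$, put

$$T_Q=\chi_{Q^+}\mathcal M\Pi_{j-1},\qquad F_Q=\delta^2(T_Q^*T_Q+\delta^2I)^{-1}.$$

Let $\widehat F_Q$ represent the compression of $F_Q$ to $\operatorname{range}(\chi_Q\Pi_{j-1})$ in an orthonormal basis. Apply threshold elimination to $\widehat F_Q$, and let $V_Q$ be the subspace of this range spanned by the accepted columns. Let $\Pi_j$ be the orthogonal projector onto the sum of the spaces $V_Q$ of level $j$, and put $W_Q=\chi_Q(\Pi_{j-1}-\Pi_j)$.

*Sweep.* Given $\hat b\in\mathbb C^{2N}$, set $z_0=0$ and compute

$$z_j=z_{j-1}+\sum_{Q\text{ of level }j}W_Q(T_Q^*T_Q+\delta^2I)^{-1}T_Q^*(\hat b-\mathcal Mz_{j-1}),\qquad j=1,\dots,J.\tag{2.5}$$

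Write $z_J=\mathcal S\hat b$. The preconditioner $\mathcal X$ is the leading $N\times N$ block of $\mathcal S$.

The ranges of the $\Pi_j$ decrease, and $\Pi_j$ commutes with $\chi_Q$ for boxes of level at least $j$. Thus the $W_Q$ of level $j$ are mutually orthogonal projectors with sum $\Pi_{j-1}-\Pi_j$.

## 3. Convergence Results

Only Assumption 2.1 is used in this section. For a box $Q$ of side at least two, define the well-separated block

$$G_Q=\chi_Q\mathcal M^{-1}(I-\chi_{Q^+}).\tag{3.1}$$

**Lemma 3.1.** *If $G_Q$ has $k$ singular values larger than $\delta$, then $\dim V_Q\le k\log_2(1/\delta)$. In particular, $\Pi_J=0$.*

*Proof.* Let $Q$ have level $j$. The matrix $\widehat F_Q$ represents $YY^*$, where

$$Y=\chi_Q\Pi_{j-1}F_Q^{1/2}=\chi_Q\mathcal M^{-1}T_QF_Q^{1/2}+G_Q\mathcal M\Pi_{j-1}F_Q^{1/2}.$$

Since $\|T_QF_Q^{1/2}\|\le\delta$ and $\|F_Q\|\le1$, we have $\|Y\|\le1$ and $\sigma_{k+1}(Y)\le\kappa\delta+\delta\le\theta$. Suppose that $p=\dim V_Q>k$. Then (2.4) and eigenvalue interlacing give

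$$(2\theta)^{2p}\le\sigma_1(Y)^2\cdots\sigma_p(Y)^2\le\theta^{2(p-k)}.$$

Hence $2^p\le\theta^{-k}\le\delta^{-k}$, which is the asserted bound. For the box of level $J$ we have $G_Q=0$, so $k=0$. □

**Theorem 3.1.** *Under Assumption 2.1, Method 2.1 satisfies*

$$\|\mathcal X-(\mathcal A^*\mathcal A+\varepsilon^2I)^{-1}\mathcal A^*\|\le\varepsilon.$$

*Proof.* Let $\hat b=\mathcal Mz$ and $e_j=(I-\Pi_j)z-z_j$. Then $e_0=0$, and $e_J=z-\mathcal S\hat b$ by Lemma 3.1. Substituting $\hat b-\mathcal Mz_{j-1}=\mathcal M(\Pi_{j-1}z+e_{j-1})$ into (2.5) gives

$$e_j=e_{j-1}+\sum_QW_QF_Q^{1/2}y_Q,\qquad y_Q=F_Q^{1/2}z-\delta^{-1}(T_Q^*T_Q+\delta^2I)^{-1/2}T_Q^*\mathcal Me_{j-1}.$$

Here $\|y_Q\|\le\|z\|+\|e_{j-1}\|/\delta$.

The projector $W_Q$ annihilates the accepted columns. Therefore $W_QF_QW_Q$ is a compression of the remainder $R$ in (2.4), and

$$\|W_QF_Q^{1/2}\|^2\le\operatorname{tr}R\le4\theta^2\operatorname{rank}\chi_Q.$$

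These ranks add up to $2N$ on each level, and the ranges of the $W_Q$ are orthogonal. It follows that

$$\|e_j\|+\delta\|z\|\le\big(1+4\kappa\sqrt{2N}\big)\big(\|e_{j-1}\|+\delta\|z\|\big).$$

By (2.3), $\|e_J\|\le\varepsilon^2\|z\|\le\varepsilon\|\hat b\|$. Thus $\|\mathcal S-\mathcal M^{-1}\|\le\varepsilon$, and we take the leading blocks. □

**Corollary 3.1.** *If $\mathcal Ax_*=b$, then $\|b-\mathcal A\mathcal Xb\|\le\varepsilon\|x_*\|$. If $\mathcal A$ is nonsingular and $\varepsilon\le\|\mathcal A^{-1}\|^{-2}$, then $\|I-\mathcal X\mathcal A\|\le3\varepsilon/2$. In that case the iteration $x_{k+1}=x_k+\mathcal X(b-\mathcal Ax_k)$ reduces the error by this factor in every step.*

*Proof.* Let $\mathcal R=(\mathcal A^*\mathcal A+\varepsilon^2I)^{-1}\mathcal A^*$. The singular value decomposition gives $\|\mathcal A-\mathcal A\mathcal R\mathcal A\|\le\varepsilon/2$ and, in the nonsingular case, $\|I-\mathcal R\mathcal A\|\le\varepsilon^2\|\mathcal A^{-1}\|^2$. Now use Theorem 3.1 and $\|\mathcal A\|\le1/2$. □

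The cost is determined by the dimensions of the local spaces.

**Lemma 3.2.** *The setup takes $O(\sum_Q(1+\dim V_Q)^\omega)$ operations. The storage and the cost of a sweep are $O(\sum_Q(1+\dim V_Q)^2)$. Both sums run over the boxes of all levels.*

*Proof.* Let $U_j$ be the block diagonal matrix of orthonormal bases of the spaces $V_Q$ of level $j$. Then $U_0=I$ and $U_j=U_{j-1}R_j$ with $R_j$ block diagonal. We store $R_j$ but not $U_j$. For $Q$ of level $j$ we also keep

$$\Theta_Q=U_j^*\mathcal M^*\chi_Q\mathcal MU_j,\qquad\xi_Q=U_j^*\mathcal M^*\chi_Q(\hat b-\mathcal Mz_j).$$

By locality, these involve only the coordinates of $Q$ and its neighbors.

Let $Q'$ run over the boxes of level $j-1$. In the basis $U_{j-1}$, the quantities $T_Q^*T_Q$ and $T_Q^*(\hat b-\mathcal Mz_{j-1})$ are $\sum_{Q'\subset Q^+}\Theta_{Q'}$ and $\sum_{Q'\subset Q^+}\xi_{Q'}$. The projector $W_Q$ is a diagonal block of $I-R_jR_j^*$. Writing $z_j-z_{j-1}=U_{j-1}\zeta_j$, we have

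$$\Theta_Q=\sum_{Q'\subset Q}R_j^*\Theta_{Q'}R_j,\qquad\xi_Q=\sum_{Q'\subset Q}R_j^*(\xi_{Q'}-\Theta_{Q'}\zeta_j),$$

and finally $z_J=\zeta_1+R_1(\zeta_2+R_2(\cdots))$.

All computations for $Q$ therefore involve only the coordinates of the at most $6^d$ boxes $Q'\subset Q[2^j]$. Let $p$ be the number of these coordinates. The sweep uses a bounded number of products of vectors with stored matrices of order at most $p$.

The setup uses a bounded number of matrix products, positive definite inversions and Cholesky factorizations, the last for orthonormalization. Each costs $O(p^\omega)$ by block recursion [9]. Threshold elimination has the same cost: treat the first half of the indices recursively, form the Schur complement of the accepted ones, and treat the second half recursively. Summing over $Q$ proves the lemma. □

## 4. Rank Properties

We call a local matrix $D$ a *discrete gradient* if $\|D\|\le K$ and the following Poincaré inequality holds. For each box $Q$, of side $a$, there is a subspace of codimension at most $K$ on which

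$$\|\chi_Qx\|\le Ka\,\|\chi_{Q[Ka]}Dx\|.\tag{4.1}$$

**Assumption 4.1.** There are discrete gradients $D_1,D_2$, a family $\mathfrak L$ of $s$ disjoint boxes, and a matrix $P=\sum_{L\in\mathfrak L}P_L$ such that

$$D_1^*D_1+A^*A\preceq K(H+P),\qquad D_2^*D_2\preceq KB^*B.\tag{4.2}$$

Each $P_L=\chi_{L[1]}P_L\chi_{L[1]}$ is Hermitian positive semidefinite, with rank and norm at most $K$.

The case $s=0$ is the coercive one, and our interest is in large $s$. The boxes in $\mathfrak L$ may have different sizes. Method 2.1 needs no knowledge of them.

Assumptions 2.1 and 4.1 are in force throughout this section. Up to and including Theorem 4.1, we also allow $\varepsilon=0$ in (2.1). Put

$$\mathcal P=\operatorname{diag}(P,0,P,0),\qquad\mathcal D=\operatorname{diag}(D_1,D_2,D_1,D_2).$$

Each site lies in at most $3^d$ of the sets $L[1]$, so $\|P\|\le C$.

**Lemma 4.1.** *For $2\le\alpha\le3$ and all $z\in\mathbb C^{2N}$,*

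$$\|\mathcal Dz\|^2\le C\big(\operatorname{Re}z^*(\mathcal M+\alpha\mathcal P)z+\|(\mathcal M+\alpha\mathcal P)z\|^2\big).$$

*Proof.* Let $\mathcal A_\alpha=\mathcal A+\alpha\operatorname{diag}(P,0)$ and $x=(u;v)$. Then

$$e:=\operatorname{Re}x^*\mathcal A_\alpha x=\operatorname{Re}x^*\mathcal A_\alpha^*x\ge u^*(H+P)u+u^*Pu.$$

Both $H+P$ and $P$ are positive semidefinite with norm at most $C$. Together with (4.2), this bounds the norms of $D_1u$, $Au$, $Pu$ and $(H+P)u$ by $C\sqrt e$. The same bound follows for $A^*u=2Hu-Au$.

The first blocks of $\mathcal A_\alpha x$ and $\mathcal A_\alpha^*x$ are $(\alpha P+A)u+Bv$ and $(\alpha P+A^*)u-Bv$. Either one controls $Bv$, so

$$\|D_1u\|^2+\|D_2v\|^2\le C\big(e+\min\{\|\mathcal A_\alpha x\|^2,\|\mathcal A_\alpha^*x\|^2\}\big).$$

Apply this to both halves of $z$ and use (2.2) with $E=\mathcal A_\alpha$. The blocks $\pm\varepsilon I$ do not contribute to the real part. □

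Now fix a box $Q$ of side $r\ge2$. Let $s_Q$ be the number of $L\in\mathfrak L$ for which $L[1]$ meets $Q^+$, and let $\mathcal P_Q$ be the part of $\mathcal P$ belonging to these boxes. Then $\operatorname{rank}\mathcal P_Q\le2Ks_Q$, and $\mathcal P_Qz=\mathcal Pz$ whenever $z$ is supported in $Q^+$.

The next lemma shows that restriction to $Q$ contracts volumes in the space of local solutions of the shifted system.

**Lemma 4.2.** *There is a constant $C_1=C_1(K)$ with the following property. Let $a\le r$ be one of $1,2,4,\dots$, let $k\ge C_1(r/a)^{d-1}$, and let $2\le\alpha\le3$. If $Y$ has $k$ columns and $\chi_{Q^+}(\mathcal M+\alpha\mathcal P_Q)Y=0$, then*

$$\det(Y^*\chi_QY)\le r^{C(k+s_Q)}e^{-ckr/a^2}\det(Y^*Y).\tag{4.3}$$

*Proof.* We may assume that $Y^*\chi_QY$ is nonsingular. Put $a'=(2K+4)a$ and $M=\lfloor r/(2a')\rfloor$. For $0\le j\le M$ define

$$Z_j=Q[ja'],\qquad E_j(z)=\|\chi_{Z_j}\mathcal Dz\|^2+r^{-2}\|\chi_Qz\|^2.$$

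These quadratic forms increase with $j$ and are positive definite on the range of $Y$.

Fix $j<M$ and let $t=ja'+(K+2)a$. Let $\eta$ be the function of the distance to $Q$ that equals one up to $t$, vanishes from $t+a$ on, and is linear in between. We regard $\eta$ as a diagonal matrix. It equals one on $Z_j[1]$ and is supported in $Q^+$.

Let $\Sigma_j$ be the shell on which the distance to $Q$ lies in $[t,t+a]$. The commutator $[\mathcal M,\eta]=\mathcal M\eta-\eta\mathcal M$ is local, and its entries have modulus at most $1/a$. Moreover,

$$[\mathcal M,\eta]=\chi_{\Sigma_j}[\mathcal M,\eta]\chi_{\Sigma_j},\qquad\|[\mathcal M,\eta]\|\le C/a.\tag{4.4}$$

We impose three groups of linear conditions on $z\in\operatorname{range}Y$:

1. The four blocks of $z$ lie in the subspaces of (4.1) for every box of side $a$ that meets $\Sigma_j$.
2. The four blocks of $\eta z$ lie in the subspaces of (4.1) for $Q$.
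3. $[\mathcal P_Q,\eta]z=0$.

Condition 2 gives $E_j(z)\le C\|\mathcal D\eta z\|^2$. Condition 3 and the equation for $Y$ give $(\mathcal M+\alpha\mathcal P)\eta z=[\mathcal M,\eta]z$. Hence Lemma 4.1 and (4.4) imply

$$E_j(z)\le\frac Ca\|\chi_{\Sigma_j}z\|^2.$$

The $Ka$-neighborhoods of the boxes in condition 1 lie in $Z_{j+1}\setminus Z_j$ and have bounded overlap. Summing (4.1) over them gives

$$\|\chi_{\Sigma_j}z\|^2\le Ca^2\big(E_{j+1}(z)-E_j(z)\big).$$

Thus, for some constant $c\le1$, the three conditions imply

$$E_{j+1}(z)\ge(1+c/a)E_j(z).\tag{4.5}$$

We next bound their codimension $m_j$. Conditions 1 and 2 contribute at most $C(r/a)^{d-1}$. A box $L\in\mathfrak L$ contributes to condition 3 only if $L[1]$ meets $\Sigma_j$, and then by at most $4K$.

If such an $L$ has side at least $a$, it contains a box of side $a$ meeting $\Sigma_j[1]$. By disjointness, there are at most $C(r/a)^{d-1}$ of these. If its side is less than $a$, then $L[1]$ meets at most one of the shells. For sufficiently large $C_1$ we therefore have

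$$\sum_{j<M}m_j\le CM(r/a)^{d-1}+Cs_Q\le kM/2+Cs_Q.$$

Let $\mathsf E_j$ be the Gram matrix of the columns of $Y$ in the form $E_j$. All eigenvalues of $\mathsf E_j^{-1}\mathsf E_{j+1}$ are at least one. By (4.5) and the Courant–Fischer theorem, at least $k-m_j$ of them are at least $1+c/a$. Multiplying over $j$ and using $M\ge r/(2a')-1$, we obtain

$$\frac{\det\mathsf E_M}{\det\mathsf E_0}\ge(1+c/a)^{kM/2-Cs_Q}\ge\exp\big(c'kr/a^2-Ck-Cs_Q\big).$$

Since $\mathsf E_0\succeq r^{-2}Y^*\chi_QY$, $\mathsf E_M\preceq CY^*Y$ and $r\ge2$, this proves (4.3). □

We can now remove the shift.

**Theorem 4.1.** *Let Assumptions 2.1 and 4.1 hold, let $0\le\varepsilon\le1/2$, and suppose that $\mathcal M$ is nonsingular. Let $\kappa\ge\max\{l,\|\mathcal M^{-1}\|\}$. For every box $Q$ of side $r\ge2$ and every $k\ge1$,*

$$\sigma_k(G_Q)\le\kappa^{C(1+s_Q/k)}\exp\Big(-\frac{c\,k^{2/(d-1)}}r\Big).\tag{4.6}$$

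*Consequently, for $0<\delta<1$ and $\Lambda=\log(\kappa/\delta)$, the number of singular values of $G_Q$ larger than $\delta$ is at most*

$$C\big((r\Lambda)^{(d-1)/2}+(rs_Q\Lambda)^{(d-1)/(d+1)}\big).\tag{4.7}$$

*Proof.* For $k<C_1$, (4.6) follows from $\|G_Q\|\le\kappa$. Also,

$$G_Q=\mathcal M^{-1}[\mathcal M,\chi_Q]\mathcal M^{-1}(I-\chi_{Q^+}),$$

so $\operatorname{rank}G_Q\le Cr^{d-1}$. We may thus assume $C_1\le k\le\operatorname{rank}G_Q$.

Let $a$ be the least of $1,2,4,\dots$ with $C_1(r/a)^{d-1}\le k$. Then $a\le r$. We also have $k\le C(r/a)^{d-1}$, by minimality if $a>1$ and by the rank bound if $a=1$. Hence

$$r/a^2\ge c\,k^{2/(d-1)}/r.\tag{4.8}$$

Let the columns of $U$ and $W$ be the first $k$ left and right singular vectors of $G_Q$. Define

$$\phi(\alpha)=\frac{(-1)^k}{\det\mathcal M}\det\begin{pmatrix}\mathcal M+\alpha\mathcal P_Q&(I-\chi_{Q^+})W\\U^*\chi_Q&0\end{pmatrix}.$$

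This is a polynomial of degree at most $p=\operatorname{rank}\mathcal P_Q\le2Ks_Q$. Put $\mathcal T=I+\alpha\mathcal P_Q\mathcal M^{-1}$, which is nonsingular for all but finitely many $\alpha$. For those $\alpha$ at which it is nonsingular, the Schur complement formula gives

$$\phi(\alpha)=\det\mathcal T\cdot\det(U^*\chi_QY),\qquad Y=\mathcal M^{-1}\mathcal T^{-1}(I-\chi_{Q^+})W.$$

In particular,

$$\phi(0)=\sigma_1(G_Q)\cdots\sigma_k(G_Q)\ge\sigma_k(G_Q)^k.\tag{4.9}$$

Now let $2\le\alpha\le3$. The matrix $Y$ satisfies the hypothesis of Lemma 4.2. The product of the $k$ largest singular values is submultiplicative, so

$$|\det(U^*\chi_QY)|\le\det(Y^*\chi_QY)^{1/2},\qquad\det(Y^*Y)^{1/2}\le\kappa^k\prod_{i\le k}\sigma_i(\mathcal T^{-1}).$$

The matrix $\mathcal T-I$ has rank at most $p$. Hence at most $p$ singular values of $\mathcal T$ exceed one, and none exceeds $C\kappa$. Therefore

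$$|\det\mathcal T|\prod_{i\le k}\sigma_i(\mathcal T^{-1})=\prod_{i\le2N-k}\sigma_i(\mathcal T)\le(C\kappa)^p.$$

Combining these estimates with (4.3) and $\kappa\ge r\ge2$ gives

$$|\phi(\alpha)|\le\kappa^{C(k+s_Q)}e^{-ckr/a^2}.\tag{4.10}$$

By continuity, (4.10) holds on all of $[2,3]$.

A polynomial of degree at most $p$ that is bounded by one on $[-1,1]$ is bounded, at real points outside this interval, by the modulus of the Chebyshev polynomial of degree $p$ [20]. This also holds for complex coefficients, by rotating and taking the real part. After the substitution $\alpha\mapsto2\alpha-5$ we obtain

$$|\phi(0)|\le(5+\sqrt{24})^p\max_{2\le\alpha\le3}|\phi(\alpha)|.$$

Together with (4.8)–(4.10), this proves (4.6).

If $\sigma_k(G_Q)>\delta$, then (4.6) gives $k^{2/(d-1)}\le Cr\Lambda(1+s_Q/k)$. Considering $k\ge s_Q$ and $k<s_Q$ separately yields (4.7). □

**Remark 4.1.** Continuation costs a factor $\kappa^{Cs_Q}$, which is too large to pay for a single singular value. In the determinant this factor is shared among $k$ singular values, which produces the quotient $s_Q/k$ in (4.6).

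**Theorem 4.2.** *Under Assumptions 2.1 and 4.1, the setup of Method 2.1 takes*

$$\widetilde O\big(l^d+(ls)^{\omega(d-1)/(d+1)}\big)$$

*operations. The storage and the cost of applying $\mathcal X$ obey the same bound with $\omega$ replaced by $2$.*

*Proof.* By (2.3), $\log(\kappa/\delta)=O(\log^2(l/\varepsilon))$. Lemma 3.1 and Theorem 4.1 give

$$\dim V_Q=\widetilde O\big(r^{(d-1)/2}+(rs_Q)^{(d-1)/(d+1)}\big)$$

for boxes of side $r\ge2$. At level $0$ the dimensions are bounded.

Fix a level, with side $r$. By disjointness, at most $C$ of the boxes counted by $s_Q$ have side at least $r$. Their contribution is absorbed by the first term. We may therefore replace $s_Q$ by the number $s_Q'$ of smaller boxes, and $\sum_Qs_Q'\le Cs$ on this level.

Let $\mu\in\{2,\omega\}$ and $\beta=\mu(d-1)/(d+1)$. Since $\mu(d-1)/2\le d$, the first term contributes at most

$$(l/r)^dr^{\mu(d-1)/2}\le l^d$$

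to the sum of $\mu$-th powers. For $d=3$ we have $\beta\ge1$, so $\sum_Q(rs_Q')^\beta\le C(ls)^\beta$. For $d=2$ we have $\beta=\mu/3\le1$, and concavity gives

$$\sum_Q(rs_Q')^\beta\le C(l/r)^{2(1-\beta)}(rs)^\beta=C(r/l)^{\mu-2}(ls)^\beta\le C(ls)^\beta.$$

Summing over the levels and applying Lemma 3.2 completes the proof. □

## 5. Applications and Examples

### 5.1. Newton linearization of the Navier–Stokes equations

Let $\Omega\subset(0,1)^d$ be a connected Lipschitz polytope with a shape-regular, quasi-uniform simplicial mesh of width $h\le1/2$. The velocity space $X_h\subset H_0^1(\Omega)^d$ and the continuous pressure space $M_h$ are Lagrange spaces of fixed degree. The velocity space may be enriched by element bubbles. We assume the inf-sup condition

$$\sup_{0\ne\varphi\in X_h}\frac{|(\nabla q,\varphi)|}{\|\varphi\|_{L^2}}\ge c_0\|\nabla q\|_{L^2},\qquad q\in M_h.\tag{5.1}$$

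This is the condition introduced in [7] for the Taylor–Hood element. For the MINI element [1], it follows by taking $\varphi$ to be the bubble times $\nabla q$ on each element.

Let $A$ be the Galerkin matrix of (1.3), and let $B$ be that of $(\nabla q,\varphi)$. The base flow $w$ is any real continuous piecewise polynomial field of fixed degree on the mesh. We assume

$$\|w\|_{L^\infty}\le1,\qquad h/\nu\le K_0,\qquad|\lambda|\le K_0.\tag{5.2}$$

In this subsection, constants may depend on $\Omega$, the mesh regularity, the degrees, $c_0$ and $K_0$.

We identify a site $z$ with the unit cell $z+[0,1)^d$, and a box with the union of its cells. The following lemma supplies the shift.

**Lemma 5.1.** *Let $\rho\ge0$ be constant on each unit cell of $[0,l)^d$, and let $0<\gamma<1$. There is a partition $\mathfrak L$ into at most $1+C\gamma^{-d/2}J^{d+1}\int\rho^{d/2}$ boxes such that, for all $u\in H^1((0,l)^d)$,*

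$$\int\rho|u|^2\le\gamma\int|\nabla u|^2+2\|\rho\|_{L^\infty}\sum_{L\in\mathfrak L}p_L(u).$$

*Here $p_L(u)=\int_L|u|^2$ if $L$ is a unit cell, and $p_L(u)=|L|^{-1}|\int_Lu|^2$ otherwise.*

*Proof.* Put $\vartheta=\gamma/(2(J+1)^2)$, and call a box heavy if the integral of $\rho^{d/2}$ over it exceeds $\vartheta^{d/2}$. Starting from the whole cube, subdivide every heavy box that is not a unit cell. Each level has at most $\vartheta^{-d/2}\int\rho^{d/2}$ heavy boxes, which gives the bound on the size of the partition.

On a unit cell the required estimate is immediate. Let $L\in\mathfrak L$ have level $i\ge1$. None of its subboxes is heavy. By Jensen's inequality, the mean of $\rho$ on a subbox of level $j$ is at most $\vartheta4^{-j}$.

Let $u_j$ be obtained by averaging $u$ over the boxes of level $j$, and put $u_{-1}=u$. For $j\ge1$, the function $u_{j-1}-u_j$ is constant on boxes of level $j-1$. For $j=0$, we use instead that $\rho$ is constant on unit cells. In both cases the Poincaré inequality on cubes gives

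$$\int_L\rho|u_{j-1}-u_j|^2\le\vartheta4^{1-j}\int_L|u-u_j|^2\le\vartheta\int_L|\nabla u|^2,\qquad0\le j\le i.$$

By the triangle inequality, $\int_L\rho|u-u_i|^2\le(J+1)^2\vartheta\int_L|\nabla u|^2$. Since $\int_L|u_i|^2=p_L(u)$, the lemma follows by summing over $L$. □

**Theorem 5.1.** *For the discretization above, assume (5.1) and (5.2). After its block rows and columns are multiplied by suitable scalars, $\mathcal A$ satisfies Assumptions 2.1 and 4.1 with $K=O(1)$, $l^d\asymp N$ and*

$$s=\widetilde O(1+\Gamma),\qquad\Gamma=\nu^{-d/2}\int_\Omega(|\nabla w|+|\lambda|)^{d/2}.$$

*In particular, the following bounds hold for Method 2.1.*

*(i) If $d=2$ and $\|\nabla w\|_{L^1}\le K_0$, the setup costs $\widetilde O(N)$ with classical matrix multiplication.*

*(ii) If $d=2$ and $\nu\|\nabla w\|_{L^2}^2\le K_0$, or if $d=3$ and $\|\nabla w\|_{L^{3/2}}\le K_0$, the setup costs $\widetilde O(N+N^{5\omega/12})$. This is $\widetilde O(N)$ for $\omega=2.376$.*

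*In all these cases, storage and each application of $\mathcal X$ cost $\widetilde O(N)$.*

*Proof.* Choose $l=2^J$ with $1/(2h)<l\le1/h$, and dilate $\Omega$ by the factor $l$. Elements now have diameter between $c$ and $1$. Attach each basis function to the cell containing its node, and each element and bubble to the cell containing its barycenter. All finite element matrices are then local. Coefficient norms are uniformly equivalent to $L^2$ norms, and we identify functions with their coefficient vectors.

Divide $A$ by $\nu l^{2-d}$ and $B$ by $l^{1-d}$. Then $B$ represents $(\nabla q,\varphi)$ on $l\Omega$, and $A$ represents

$$\int_{l\Omega}\nabla u:\nabla\bar\varphi+\big((\hat w\cdot\nabla)u+(u\cdot\nabla)\hat w+\hat\lambda u\big)\cdot\bar\varphi,\qquad\hat w(y)=\frac{w(y/l)}{\nu l},\quad\hat\lambda=\frac\lambda{\nu l^2}.$$

On each cell, let $\rho$ be the essential supremum of $|\nabla\hat w|+|\hat\lambda|$ over the part of the cell in $l\Omega$, or zero if this part is null. By (5.2) and the inverse inequalities for polynomials,

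$$\|\hat w\|_{L^\infty}+\|\rho\|_{L^\infty}\le C,\qquad\int\rho^{d/2}\le C\Gamma.$$

In particular, $\|\mathcal A\|\le C$.

Let $D_1$ and $D_2$ list the coefficients of the velocity and pressure gradients in $L^2$-orthonormal polynomial bases on the elements. We use the standard local Poincaré inequality in a Lipschitz domain. If $Z$ is a cube of side $t$ and $\varphi$ has mean zero on $Z\cap\Omega$, then

$$\|\varphi\|_{L^2(Z\cap\Omega)}\le Ct\|\nabla\varphi\|_{L^2(CZ\cap\Omega)},$$

where $CZ$ is the concentric enlarged cube. This inequality is invariant under dilation. Applied to $Z=Q[1]$, it gives (4.1) for $D_1$ and $D_2$. Condition (5.1), which is also invariant under dilation, gives the second inequality in (4.2).

Integration by parts gives $\operatorname{Re}\int(\hat w\cdot\nabla)u\cdot\bar u=-\frac12\int(\operatorname{div}\hat w)|u|^2$. Using also $\|\nabla\varphi\|_{L^2}\le C\|\varphi\|_{L^2}$ for test functions, we find

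$$u^*Hu\ge\|D_1u\|^2-C_2\int\rho|u|^2,\qquad\|Au\|^2\le C\Big(\|D_1u\|^2+\int\rho|u|^2\Big).$$

Extend $u$ by zero and apply Lemma 5.1 to its components with $\gamma=1/(2C_2+2)$. Let $P_L$ be the matrix of the form $2(C_2+1)\|\rho\|_{L^\infty}p_L$. It is supported in $L[1]$ and has bounded rank and norm. Moreover,

$$u^*(H+P)u\ge\tfrac12\|D_1u\|^2+\int\rho|u|^2.$$

This gives the first inequality in (4.2). Dividing $\mathcal A$ and $P$ by a constant ensures $\|\mathcal A\|\le1/2$.

Finally, $1/\nu\le Cl$. In case (i) we have $\Gamma\le Cl$, so $ls=\widetilde O(l^2)$. In case (ii) we have $\Gamma\le Cl^{3/2}$, where for $d=2$ we use $\|\nabla w\|_{L^1}\le\|\nabla w\|_{L^2}\le C\nu^{-1/2}$. Thus $ls=\widetilde O(l^{5/2})$, and

$$(l^{5/2})^{\omega(d-1)/(d+1)}=(l^d)^{5\omega/12}\qquad\text{for }d=2,3.$$

All the assertions now follow from Theorem 4.2 and $2.376<12/5$. □

**Remark 5.1.** Case (i) allows boundary layers and shear layers of bounded total variation. The planar condition in (ii) is the natural energy bound. Indeed, every steady Navier–Stokes solution with no-slip boundary values, $|w|\le1$ and body force $\|f\|_{L^1}\le K_0$ satisfies $\nu\|\nabla w\|_{L^2}^2=(f,w)\le K_0$.

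For $d=3$, this energy bound alone gives $\Gamma\le Cl^{9/4}$. The setup cost is then $\widetilde O(N^{13\omega/24})$, which is below the nested dissection bound but is not nearly linear.

### 5.2. Sharpness of the rank bound

Indefiniteness does raise the rank, even without a constraint. The following example consists of parallel channels in which point amplifiers compensate for diffusive loss.

**Theorem 5.2.** *Let $l\ge4$, and let $a$ be one of $1,2,4,\dots$ with $a^2\le l/2$. There is a matrix $\mathcal A=A$, with $m=0$, that satisfies Assumptions 2.1 and 4.1 with an absolute constant $K$ and $s=l^d/a^{d+1}$, and has $\|A^{-1}\|\le Cl^3$. For $\varepsilon=0$ and a box $Q$ of side $l/2$, the block $G_Q$ has at least*

$$2^{1-d}(ls)^{(d-1)/(d+1)}$$

*singular values not smaller than one.*

*Proof.* Use one unknown per site, and let $u_t$ be the layer with first coordinate $t$. Divide the cross-section into cubes of side $a$, which define $(l/a)^{d-1}$ uncoupled channels. In each channel put

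$$(A_0u)_t=(I+\Delta_a)u_t-u_{t-1},\qquad u_{-1}=0,$$

where $\Delta_a$ is the positive definite Dirichlet difference Laplacian on its cross-section.

Let $D_1$ list all differences between adjacent grid sites. It is a discrete gradient, and the Hermitian part of $A_0$ satisfies $H_0\succeq\frac12D_1^*D_1$. For neighbors in different channels this uses $|x|^2+|y|^2\ge\frac12|x-y|^2$. Row and column sums give $\|(2d-1)I-A_0\|\le2d-1$, and hence $A_0^*A_0\preceq(4d-2)H_0$.

Put $T=(I+\Delta_a)^{-1}$, $p=a^2$ and $S=T^{(p-1)/2}$. The least eigenvalue of $\Delta_a$ lies in $(0,C/a^2]$, so $\|T\|<1$ and $\|T\|^{p+1}\ge c$. Let $e$ be a coordinate vector at which a unit leading eigenvector of $T$ has modulus at least $a^{(1-d)/2}$. For $\gamma\ge0$ define

$$\widehat T=T+\gamma Tee^*T,\qquad\Phi=S\widehat TS.$$

Then $\|\Phi\|<1$ for $\gamma=0$, and always $\|\Phi\|\ge c\gamma a^{1-d}$. We can therefore choose $\gamma\le Ca^{d-1}$ with $\|\Phi\|=1$. By the Sherman–Morrison formula,

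$$\widehat T^{-1}=I+\Delta_a-\beta ee^*,\qquad0<\beta=\frac\gamma{1+\gamma e^*Te}\le4d.$$

Let $A=A_0-E$, where $E$ has the block $\beta ee^*$ in each channel and each layer whose index is divisible by $p$. There are $s=l^d/a^{d+1}$ such sites. With $P=2E$ we have $H+P=H_0+E$, so (4.2) holds.

In each channel, $A^{-1}$ is block lower triangular, and its blocks are products of consecutive factors $T$ and $\widehat T$. The product from one amplifier layer to the $i$-th following one is

$$\widehat TS\,\Phi^{i-1}S\widehat T,\qquad i\ge1.\tag{5.3}$$

Hence every block has norm at most $Ca^{2d-2}\le Cl^2$, and $\|A^{-1}\|\le Cl^3$.

Let $\Phi\psi=\psi$ with $\|\psi\|=1$. Then $\Phi^{i-1}\succeq\psi\psi^*$, so (5.3) has norm at least

$$\|\widehat TS\psi\|^2\ge\|S\widehat TS\psi\|^2=1.$$

Take a box $Q$ of side $l/2$ whose first layer is $t=l/2$. This is an amplifier layer, and the layer $t=0$ lies outside $Q^+$. Each of the $(l/(2a))^{d-1}$ channels through $Q$ therefore gives $G_Q$ a singular value at least one. Since $ls=(l/a)^{d+1}$, this is the asserted number. Dividing $A$ and $P$ by a constant to obtain $\|A\|\le1/2$ only increases these singular values. □

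**Remark 5.2.** Take $E=0$ and $l/4\le a^2\le l/2$ in this example. Then $s=0$ and $\|T^{l/2+1}\|\ge c$, so $G_Q$ has at least $cl^{(d-1)/2}$ singular values bounded away from zero. Thus both terms in (4.7) are sharp up to logarithms.

## 6. Conclusion

We have determined, up to logarithms, how far a shift with $s$ localized terms can raise the numerical ranks of the inverse of an elliptic non-Hermitian saddle-point matrix. The proof continues a determinant estimate from the coercive block $\alpha P+A$ back to $A$. For the flows in Theorem 5.1, at bounded mesh Reynolds number, the resulting method solves Newton systems in nearly linear time without any stability assumption. Fast matrix multiplication is needed for this in case (ii).

These are complexity results in exact arithmetic, and no numerical experiments are reported. The threshold $\delta$ is far below ordinary machine precision, and the constants are not optimized, so a practical floating-point version needs further work. Theorem 5.2 concerns the class defined by Assumptions 2.1 and 4.1. Whether Navier–Stokes Jacobians themselves attain the second term of (4.7) is not decided here.
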